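\documentclass{amsart}

\usepackage{algorithm, algorithmic, bm, url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}

\begin{document}

\title[The multipair PSLQ algorithm]{Termination and Complexity of the Multipair PSLQ Algorithm in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 11Y16; Secondary 11A05, 68W10}
\keywords{Integer relation, PSLQ, multipair algorithm, parallel algorithm}

\begin{abstract}
Large integer relation problems are commonly solved with the multipair PSLQ algorithm of Bailey and Broadhurst, which exchanges many pairs of rows in each iteration. Some of these exchanges undo earlier progress, and it has been open since 1999 whether the algorithm finds a relation in a bounded number of iterations.

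We show that it does, in exact arithmetic and with ties in the exchange rule broken toward the larger index. For every parameter $\gamma\ge 2/\sqrt3$ and every cap on the number of pairs, a vector in $\real^n$ with a relation of norm at most $M$ needs at most $C(n,\gamma)(1+\log M)$ iterations, where $C(n,\gamma)$ is explicit but not polynomial in $n$. When the cap is removed, we prove the bound $O(n^2+n\log M)$ for every fixed $\gamma\ge2/\sqrt3$. This is smaller by a factor of order $n$ than the bound known for PSLQ, and it covers the value $\gamma=2/\sqrt3$ that is used in practice but excluded from the classical analysis. Corresponding bounds hold for the termination condition used with empirical data. An example shows that both results fail for smaller $\gamma$, and at $\gamma=2/\sqrt3$ under the opposite rule for ties.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{integer relation} for $\bm\alpha\in\real^n$ is a nonzero vector of $\integer^n$ orthogonal to $\bm\alpha$. If there is a relation of Euclidean norm at most $M$, then the HJLS algorithm \cite{HJLS} and the PSLQ algorithm \cite{FBA} find a relation with a number of arithmetic operations polynomial in $n$ and $\log M$. An iteration of PSLQ exchanges one pair of adjacent rows of a matrix, chosen by a rule with a parameter $\gamma$. For fixed $\gamma>2/\sqrt3$, Ferguson, Bailey and Arno \cite[Theorem 2]{FBA} proved that $O(n^3+n^2\log M)$ iterations suffice.

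Large computations, however, use a different algorithm. The \emph{multipair} variant of Bailey and Broadhurst \cite[Section 6]{BB} ranks all pairs of adjacent rows, greedily selects up to $K$ disjoint pairs, and exchanges them simultaneously. Its authors take $K=0.4n$ and $\gamma=2/\sqrt3$. It has been applied to Euler sums, Feynman integrals and Poisson polynomials \cite{BB,AB,BBKL}. Bailey and Broadhurst observed that it reduces the iteration count by nearly the factor $K$. They also stated that they could not prove any bound on this count, and they reported inputs on which the computation fell into a cycle.

The problem was again recorded as open in \cite[Section 2.2]{AB}. The closest earlier work that we know is due to Feng, Chen and Wu. In \cite{FCW14} they proved termination for a modification of the multipair algorithm. In \cite{FCW19} they developed error control and an iteration bound for PSLQ with empirical data, and noted that this bound may not extend to the multipair variant.

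There are two difficulties. The multipair rule does not test whether an exchange is profitable. A selected pair may therefore increase a leading principal minor, and even the largest diagonal entry, whereas the classical proofs rely on these quantities never increasing. In this respect the rule differs from the parallel LLL algorithms of \cite{Villard,HT}. Moreover, at $\gamma=2/\sqrt3$ the guaranteed gain of an exchange drops to zero, and we know of no polynomial bound at this value even for standard PSLQ. For comparison, LLL with its boundary parameter is polynomial in fixed dimension \cite{Akhavi,Lenstra}, but needs exponentially many swaps in general \cite{Bright,Hung}.

We work in exact arithmetic and break ties in the ranking toward the larger index; the description in \cite{BB} leaves ties unspecified. Firstly, we prove that for every $\gamma\ge2/\sqrt3$ and every cap $K$, the algorithm finds a relation within
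\[
C(n,\gamma)(1+\log M)
\]
iterations (Theorem \ref{thm:term}). This answers the question of Bailey and Broadhurst for their own parameters, although our constant is then doubly exponential in $n\log n$. Secondly, we prove that for $K=\lfloor n/2\rfloor$, that is, with no cap,
\[
O(n^2+n\log M)
\]
iterations suffice for every fixed $\gamma\ge2/\sqrt3$ (Theorem \ref{thm:main}). Thus the total number of exchanges, harmful ones included, stays within the order of the sequential bound. Both theorems also apply to the termination condition of \cite{FCW19} for empirical data. Finally, we show by an example that the range of $\gamma$ is sharp and that the rule for ties is needed. Whether the bound can be made polynomial in $n$ for $K=0.4n$ remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, $N=n-1$, and logarithms are natural. For $\bm\alpha\in\real^n$ with no zero entry, put $s_j=(\alpha_j^2+\dots+\alpha_n^2)^{1/2}$. The \emph{hyperplane matrix} $\bm H_\alpha\in\real^{n\times N}$ has entries
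\[
h_{j,j}=\frac{s_{j+1}}{s_j},\qquad
h_{i,j}=-\frac{\alpha_i\alpha_j}{s_js_{j+1}}\quad(i>j),\qquad
h_{i,j}=0\quad(i<j).
\]
Its columns form an orthonormal basis of $\bm\alpha^\perp$.

For a lower trapezoidal $\bm H\in\real^{n\times N}$ with nonzero diagonal, write $h_{\max}=\max_i\abs{h_{i,i}}$. \emph{Size reduction} subtracts from each row integer multiples of earlier rows so that $\abs{h_{i,j}}\le\abs{h_{j,j}}/2$ for all $j<i$. It does not change the diagonal.

\begin{theorem}[{\cite[Theorem 1]{FBA}}]\label{thm:FBA}
Let $\bm H=\bm A\bm H_\alpha\bm Q$ be lower trapezoidal with nonzero diagonal, where $\bm A\in\mathrm{GL}_n(\integer)$ and $\bm Q$ is orthogonal. Then every integer relation for $\bm\alpha$ has norm at least $1/h_{\max}$.
\end{theorem}

Algorithm \ref{algo} is the multipair algorithm. Following \cite{FCW19}, we allow a general input matrix and a threshold $\varepsilon$. Exact data correspond to $\bm H=\bm H_\alpha$ and $\varepsilon=0$, and empirical data to $\varepsilon>0$. Whenever $\bm H$ is multiplied on the left by a unimodular matrix, $\bm B$ is multiplied on the right by its inverse.

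\begin{algorithm}[H]
\caption{(Multipair PSLQ)}\label{algo}
\begin{algorithmic}[1]
\REQUIRE A lower trapezoidal $\bm H\in\real^{n\times N}$ with nonzero diagonal, $\gamma\ge2/\sqrt3$ and $\varepsilon\ge0$.
\ENSURE A nonzero integer vector.
\STATE Set $\bm B:=\bm I_n$ and size-reduce $\bm H$.
\WHILE{$\abs{h_{n,n-1}}>\varepsilon$}
\STATE Choose a cap $K\ge1$.
\STATE List $1,\dots,N$ in decreasing order of $\gamma^i\abs{h_{i,i}}$. Among equal values, put the larger index first.
\STATE Scan the list, and \emph{select} $i$ unless $i-1$ or $i+1$ is already selected. Stop after $K$ selections or at the end of the list.
\STATE For each selected $i$, exchange rows $i$ and $i+1$. If $i<N$, rotate columns $i$ and $i+1$ to restore $h_{i,i+1}=0$.
\STATE Size-reduce $\bm H$.
\ENDWHILE
\STATE Return column $n-1$ of $\bm B$.
\end{algorithmic}
\end{algorithm}

Standard PSLQ is the case $K=1$. The diagonal stays nonzero, since an exchange at $i<N$ preserves $\abs{h_{i,i}h_{i+1,i+1}}$ and an exchange at $N$ takes place only when $h_{n,n-1}\ne0$.

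Let $h_0$ be the value of $h_{\max}$ for the input. For $X\ge1$, let $T(X)$ be the number of iterations performed until the algorithm halts or $h_{\max}$ first falls below $h_0/X$. All our results are bounds on $T(X)$.

\begin{lemma}\label{lem:T}
\begin{enumerate}
\item[(a)] Let the input be $\bm H_\alpha$, with $\varepsilon=0$, and let $M\ge1$. After $T(M)$ iterations, Algorithm \ref{algo} either returns a relation for $\bm\alpha$ or has certified that none has norm at most $M$.
\item[(b)] If $0<\varepsilon\le h_0$, the algorithm halts after at most $T(h_0/\varepsilon)$ iterations.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the row vector $\bm y=\bm\alpha\bm B$ always satisfies $\bm y\bm H=\bm0$. If $h_{n,n-1}=0$, the last column gives $y_{n-1}=0$, so the output is a relation. Otherwise $h_{\max}<h_0/M\le1/M$, and Theorem \ref{thm:FBA} applies. Part (b) follows from $\abs{h_{n,n-1}}\le h_{\max}/2$.
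\end{proof}

\section{Multipair PSLQ with an Arbitrary Cap}\label{sec:cap}

\subsection{The Effect of One Iteration}

Put
\[
c=\log\gamma,\qquad c_0=\tfrac12\log\tfrac43=0.1438\ldots\le c,\qquad
\tau=\bigl(\tfrac14+\gamma^{-2}\bigr)^{-1/2}\ge1.
\]
Let $\ell_i=\log\abs{h_{i,i}}$ for $1\le i\le N$, let $\ell_n=-\infty$, and let $Y=\max_i\ell_i=\log h_{\max}$. A prime marks the value of a quantity after the current iteration.

We call $i\in\{1,\dots,N\}$ a \emph{descent} if $\ell_i-\ell_{i+1}>c$. Thus $N$ is always a descent, and $i<N$ is a descent exactly when it precedes $i+1$ in the list. Unless stated otherwise, the word refers to the state before the iteration.

The \emph{pair} of a selected index $i$ is $\{i,i+1\}$. An index in no pair keeps its value $\ell_i$. For a selected $i$, put $f_i=\ell_i-\ell_i'$ and $g_i=\ell_i'-\ell_{i+1}$, so that $g_N=\infty$. For $i<N$ the sum $\ell_i+\ell_{i+1}$ is preserved, and hence
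\begin{equation}\label{eq:fg}
\ell_i'=\ell_i-f_i=\ell_{i+1}+g_i,\qquad
\ell_{i+1}'=\ell_{i+1}+f_i=\ell_i-g_i.
\end{equation}
The difference $\ell_i-\ell_{i+1}$ changes from $g_i+f_i$ to $g_i-f_i$. The harmful exchanges are those with $f_i<0$.

\begin{lemma}\label{lem:swap}
Let $i$ be selected. Then $g_i\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] If $f_i\le0$, then $g_i\le c_0$ and $g_i\le e^{2f_i}/6$.
\item[(b)] If $i$ is a descent, then $f_i>\log\tau\ge0$.
\item[(c)] If $i$ is a descent both before and after the iteration, then $g_i>f_i>1/2$.
\item[(d)] $\max(\ell_i',\ell_{i+1}')\le\max(\ell_i,\ell_{i+1}+c_0)$. In particular, $Y'\le Y+c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Different pairs involve disjoint rows and columns, so $(h_{i,i}')^2=h_{i+1,i}^2+h_{i+1,i+1}^2$, where the last term is absent for $i=N$. Dividing by $h_{i,i}^2$ gives
\begin{equation}\label{eq:mu}
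0\le e^{-2f_i}\bigl(1-e^{-2g_i}\bigr)=\frac{h_{i+1,i}^2}{h_{i,i}^2}\le\frac14 .
\end{equation}
Thus $g_i\ge0$. If $f_i\le0$, then $1-e^{-2g_i}\le e^{2f_i}/4\le1/4$, so $g_i\le c_0$. Also $1-e^{-2g_i}\ge2g_ie^{-2g_i}\ge3g_i/2$, which completes (a). If $i$ is a descent, then $f_i+g_i>c$, and \eqref{eq:mu} gives $e^{-2f_i}<1/4+\gamma^{-2}$. This is (b).

In (c) we have $y=e^{-2f_i}<1$ and $g_i-f_i>c_0$. By \eqref{eq:mu}, $y(1-3y/4)<1/4$, that is, $(1-3y)(1-y)>0$. Hence $y<1/3$ and $f_i>\frac12\log3>\frac12$. Finally, (d) follows from \eqref{eq:fg} and (a) when $i<N$, and from (b) when $i=N$.
\end{proof}

The next lemma shows that a harmful exchange is always accompanied by another exchange just to its right.

\begin{lemma}\label{lem:select}
\begin{enumerate}
\item[(a)] If $i$ is selected and is not a descent, then $i+2\le N$ is selected, and $\ell_{i+2}\ge\max(\ell_i',\ell_{i+1}')-2c$.
\item[(b)] If $K\ge\lfloor n/2\rfloor$ and a descent $r$ is not selected, then $r-1$ is a selected descent.
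\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the index $i+1$ was scanned before $i$ and rejected. So $i+2$ precedes $i+1$ and is selected. Hence $\ell_{i+2}\ge\ell_{i+1}-c$, while $\max(\ell_i',\ell_{i+1}')\le\ell_{i+1}+c$ by Lemma \ref{lem:swap}(d).

In (b), the cap has no effect, since there are at most $\lfloor n/2\rfloor$ disjoint pairs. So $r$ has a selected neighbor that precedes it, and this neighbor cannot be $r+1$.
\end{proof}

\subsection{A Decreasing Quantity}

When $\tau=1$, the gain in Lemma \ref{lem:swap}(b) can be arbitrarily small. As in the fixed-dimension analyses of LLL by Akhavi \cite{Akhavi} and Lenstra \cite{Lenstra}, we then measure progress by counting lattice points.

For $i\le N$, let $L_i\subset\real^i$ be the lattice generated by the first $i$ rows of $\bm H$, and let $L_i^*$ be its dual. Let $\nu_i$ be the greatest length $\nu\ge0$ of a sequence of nonzero vectors $\bm v_1,\dots,\bm v_\nu\in L_i^*$ with
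\[
\tau\norm{\bm v_1}<1/\abs{h_{i,i}},\qquad \tau\norm{\bm v_{j+1}}<\norm{\bm v_j}.
\]
Put $F(z)=z/\log\tau$ if $\tau>1$, and $F(z)=(3e^z)^N$ if $\tau=1$.

\begin{lemma}\label{lem:nu}
We have $\nu_i\le F(Y-\ell_i)$. If $i$ lies in no pair, then $\nu_i'=\nu_i$. If $i-1$ is a selected descent, then $\nu_i'<\nu_i$.
\end{lemma}

\begin{proof}
Let $x$ be the first nonzero coordinate of a vector of $L_i^*$, and let $j$ be its position. Then $h_{j,j}x$ is a nonzero integer. So nonzero vectors of $L_i^*$ have norm at least $e^{-Y}$. This gives the first claim for $\tau>1$. For $\tau=1$, the $\bm v_j$ lie in a ball of radius $e^{-\ell_i}$ at mutual distances at least $e^{-Y}$. Comparing volumes gives $\nu_i\le(1+2e^{Y-\ell_i})^i\le F(Y-\ell_i)$.

If $i$ is not selected, then $L_i'$ is isometric to $L_i$, which gives the second claim. In that case $L_i^*$ also contains a vector of norm $1/\abs{h_{i,i}'}$, since $(0,\dots,0,1/h_{i,i}')$ lies in the dual of $L_i'$. If $i-1$ is a selected descent, then $\abs{h_{i,i}'}>\tau\abs{h_{i,i}}$ by \eqref{eq:fg} and Lemma \ref{lem:swap}(b). Placing this vector in front of a sequence of length $\nu_i'$ shows that $\nu_i\ge\nu_i'+1$.
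\end{proof}

Define constants by $z_1=0$ and
\begin{equation}\label{eq:z}
q_k=\lceil F(z_k+1)\rceil+3,\qquad z_{k+1}=z_k+cn+2+N\log q_k\qquad(1\le k\le N).
\end{equation}
For $I\subseteq\{1,\dots,N\}$ with $\abs I=k\ge1$, put
\[
\theta(I)=\sum_{i\in I}\max(1,\,q_k-1-\nu_i)\,q_k^{\,i-1-N},\qquad
U(I)=\sum_{i\in I}\ell_i+\sum_{j=1}^kz_j-\frac{\theta(I)}4,
\]
and let $\theta(\emptyset)=U(\emptyset)=0$. The number $\theta(I)\in[0,1)$ has one digit in base $q_k$ for each index. The digit is $0$ outside $I$, and larger indices are more significant. Finally, let
\[
\Lambda=\max_{I\ne\emptyset}\frac{U(I)}{\abs I},\qquad\text{so that}\qquad Y-1\le\Lambda\le Y+z_N.
\]
Maxima of normalized leading minors have been used to analyze lattice reduction; see \cite{HT,Neumaier}. Here the maximum runs over all subsets. The rapid growth of $z_k$ forces a wide gap between a maximizing subset and its complement, and exchanges across such a gap do almost no harm.

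\begin{lemma}\label{lem:Lambda}
Every iteration, whatever its cap, satisfies $\Lambda'\le\Lambda-1/(8Nq_N^N)$.
\end{lemma}

\begin{proof}
Let $J$ attain $\lambda=\Lambda'$, and put $k=\abs J$ and $\omega=q_k^{-N}$. As $q_k\le q_N$, it suffices to find a set $I^*$ with $U(I^*)-\lambda\abs{I^*}\ge\omega/8$.

We have $U'(I)\le\lambda\abs I$ for all $I$, with equality for $J$. Apply this to singletons, and to $J$ with one index removed or added. We obtain
\begin{equation}\label{eq:gap}
\lambda-z_k-\tfrac14\le\ell_j'\le\lambda+\tfrac14\quad(j\in J),\qquad
\ell_j'\le\lambda-z_{k+1}+\tfrac14\quad(j\notin J).
\end{equation}
So the new values on $J$ exceed all others by at least $\Gamma=cn+1+N\log q_k$. By Lemma \ref{lem:nu}, we also have $q_k-1-\nu_j'\ge2$ for $j\in J$.

We construct a set $I$ of size $k$ by changing $J$ only in the pairs $\{i,i+1\}$ that contain exactly one element of $J$. If this element is $i$ and $f_i<0$, we take $i+1$ in its place. In all other cases we take $i$, and $\ell_i$ is then at least the new value of that element. In the first case the loss is $\ell_i'-\ell_{i+1}=g_i$. Since $g_i-f_i\ge\Gamma$, Lemma \ref{lem:swap}(a) gives $f_i\le c_0-\Gamma$ and then $g_i\le e^{-2\Gamma}$. Using $q_k^N\ge4N$, we conclude that
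\begin{equation}\label{eq:loss}
\sum_{i\in I}\ell_i-\sum_{j\in J}\ell_j'\ge-Ne^{-2\Gamma}\ge-\frac\omega8 .
\end{equation}

Suppose first that there is a selected $j$ such that
\begin{equation}\label{eq:extra}
\{j,j+1\}\cap J=\emptyset\qquad\text{and}\qquad \ell_j\ge\lambda-z_k-\tfrac14-cn.
\end{equation}
Then $j\notin I$, and \eqref{eq:loss} and \eqref{eq:z} give
\[
U(I\cup\{j\})-\lambda(k+1)\ge-\tfrac\omega8+(\ell_j+z_{k+1}-\lambda)-\tfrac14>1 .
\]

Assume now that no selected $j$ satisfies \eqref{eq:extra}. The first index $j$ of the list is selected, and $\ell_j\ge Y-c(N-1)\ge Y'-cN$. By \eqref{eq:gap}, its pair must meet $J$. Let $p$ be the largest selected index whose pair meets $J$. Then $p$ is a descent, since otherwise $j=p+2$ would satisfy \eqref{eq:extra} by Lemma \ref{lem:select}(a).

If $p+1\notin J$, then $p\in J$, and $p$ is also a descent after the iteration. So $f_p>1/2$ by Lemma \ref{lem:swap}(c). This adds $1/2$ to the right side of \eqref{eq:loss}, and
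\[
U(I)-\lambda k\ge\tfrac12-\tfrac\omega8-\tfrac14\ge\tfrac\omega8 .
\]

If $p+1\in J$, we compare $\theta(I)$ with $\theta'(J)$. Beyond $p+1$, the sets $I$ and $J$ agree and their elements lie in no pair, so the digits agree by Lemma \ref{lem:nu}. At $p+1$ the digit of $\theta(I)$ is smaller than that of $\theta'(J)$. Indeed, the latter is $q_k-1-\nu_{p+1}'\ge2$, and either $p+1\notin I$ or we can use $\nu_{p+1}>\nu_{p+1}'$. Hence $\theta(I)\le\theta'(J)-\omega$, and $U(I)-\lambda k\ge\omega/4-\omega/8$. The lemma is proved.
\end{proof}

\subsection{Termination}

\begin{theorem}\label{thm:term}
Let $\gamma\ge2/\sqrt3$, and run Algorithm \ref{algo} with arbitrary caps, which may vary from one iteration to the next. Then
\[
T(X)\le C(n,\gamma)(1+\log X),\qquad C(n,\gamma)=8Nq_N^N(z_N+2).
\]
In particular, if $\bm\alpha$ has a relation of norm at most $M$, then on input $\bm H_\alpha$ with $\varepsilon=0$ the algorithm returns a relation within $C(n,\gamma)(1+\log M)$ iterations. We have $C(n,\gamma)=n^{O(n)}$ for fixed $\gamma>2/\sqrt3$, and $C(n,2/\sqrt3)=\exp(n^{O(n)})$.
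\end{theorem}

\begin{proof}
By Lemma \ref{lem:Lambda}, after $t$ iterations
\[
\log h_{\max}\le\Lambda+1\le\log h_0+z_N+1-\frac t{8Nq_N^N}.
\]
This gives the bound on $T(X)$, and Lemma \ref{lem:T}(a) gives the second claim.

If $\tau>1$ is fixed, then $q_N=O(z_N+1)$ and $z_N\le N(cn+2+N\log q_N)$. So both are $O(n^2\log n)$. If $\tau=1$, then \eqref{eq:z} gives $z_{k+1}\le(N^2+1)z_k+O(N^2)$. So $z_N$ and $\log q_N$ are $n^{O(n)}$.
\end{proof}

\section{Multipair PSLQ without a Cap}\label{sec:nocap}

In this section $K\ge\lfloor n/2\rfloor$ unless stated otherwise, and implied constants depend only on $\gamma$.

\subsection{A Potential Function}

Multiplying $\bm H$ and $\varepsilon$ by a positive number shifts all $\ell_i$ equally and does not affect the run. We may therefore choose the scale, and we assume $Y\ge0$ before the iteration under study. Write $x_+=\max(x,0)$ and fix $\delta=1/40$. Our potential has three parts.

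The first part measures the spread of the values $\ell_i$. For a \emph{level} $\lambda\ge0$, put
\[
S_r(\lambda)=\sum_{i\le r}(\ell_i-\lambda)_+\quad(0\le r\le n),\qquad
E=\int_0^\infty S_N(\lambda)\,d\lambda=\frac12\sum_{i\le N}(\ell_i)_+^2 .
\]
A profitable exchange does not increase the spread; for LLL this viewpoint is developed in \cite{BA}. To be precise, let $\phi_i(\lambda)$ be the increase of $(\ell_i-\lambda)_++(\ell_{i+1}-\lambda)_+$ at a selected index $i$. If $f_i\ge0$, the larger value of the pair falls by $\min(f_i,g_i)$ and the smaller one rises by the same amount. Hence, also for $i=N$,
\begin{equation}\label{eq:phi}
\phi_i(\lambda)=-\min(f_i,\ g_i,\ \ell_i-\lambda,\ \lambda-\ell_{i+1})_+ .
\end{equation}
In this case we put $D_i=-\int_0^\infty\phi_i\,d\lambda\ge0$, and we let $D$ be the sum of these $D_i$. If $f_i<0$, the two values move apart. Then $\phi_i\ge0$, and its integral over $\real$ is half the increase of $\ell_i^2+\ell_{i+1}^2$. This equals $\abs{f_i}g_i$, which is less than $1$ by Lemma \ref{lem:swap}(a). Let $\eta(\lambda)$ be the sum of the $\phi_i(\lambda)$ with $f_i<0$. Then $\int_0^\infty\eta\,d\lambda\le N$, and
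\begin{gather}
S_r'(\lambda)\le S_r(\lambda)+\eta(\lambda)\qquad\text{if $r$ is not selected},\label{eq:S}\\
E'-E\le-D+N.\label{eq:E}
\end{gather}

The quantity $E$ does not notice an exchange that merely moves a large value to the right. The second part rewards this motion, separately at each level. Let $b_r=1$ if $r\ge2$ and $r-1$ is a descent, and $b_r=0$ otherwise. Put
\[
V_r(\lambda)=S_r(\lambda)-2\delta r+\delta b_r,\qquad
V(\lambda)=\max_{0\le r\le N}V_r(\lambda),\qquad
P=\int_0^\infty V(\lambda)\,d\lambda .
\]
Since $0=V_0\le V\le S_N$, we have $0\le P\le E$.

A large value at $r$ may still be unable to move for a long time, because $r-1$ is selected again and again. We call $r\in\{2,\dots,N\}$ \emph{stalled} if $r-1$ is selected and is a descent both before and after the iteration. The value at a stalled index rises by more than $1/2$, and the third part counts this as progress. Put
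\[
u_i=\ell_i-2\delta i,\qquad w_i=\max(0,u_i,\dots,u_N),\qquad w_n=0,
\]
\[
\Delta_i=w_i-w_{i+1},\qquad R=\sum_{i\le N}\Delta_i^2,\qquad Z=\sum_{r\text{ stalled}}\Delta_r .
\]
The $\Delta_i$ are nonnegative and their sum is $w_1\le Y_+$. Hence $R\le Y_+^2\le2E$.

\begin{lemma}\label{lem:P}
$P'-P\le-\delta(Y-Z)+O(N)$.
\end{lemma}

\begin{proof}
Every level satisfies $V'\le V+\eta+3\delta$. To see this, use \eqref{eq:S} to compare $V_r'$ with $V_r$ if $r$ is not selected, and with $V_{\min(r+1,N)}$ if it is. Levels above $Y+c_0$ have $V'=V=0$.

Put $a=2c+1$. Call $\lambda$ \emph{regular} if $2\delta N\le\lambda\le Y-2\delta N-\delta$ and $\lambda$ is at distance at least $a$ from every $\ell_i$ and every $\ell_i'$. The other levels in $[0,Y+c_0]$ have measure $O(N)$. Call a regular level \emph{bad} if
\begin{equation}\label{eq:bad}
V'>V+\eta-\delta .
\end{equation}
We show that bad levels satisfy $V'\le V+\eta$ and have total measure at most $Z+O(N)$. The lemma then follows by integration.

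Let $\lambda$ be bad, and choose $r$ with $V_r'=V'$. Since $V\ge V_N\ge\delta$, we have $V'>0$ and $r\ge1$. From $V_r'\ge V_{r-1}'$ we get $(\ell_r'-\lambda)_+\ge\delta$. If $r<N$, then $V_r'\ge V_{r+1}'$ gives $(\ell_{r+1}'-\lambda)_+\le3\delta$. By regularity,
\[
\ell_r'\ge\lambda+a,\qquad \ell_{r+1}'\le\lambda-a .
\]
So $r$ is a descent after the iteration.

Suppose that $r$ is selected. If $r$ is a descent, then $f_r>1/2$ by Lemma \ref{lem:swap}(c), and \eqref{eq:S} for $r-1$ gives $V_r'\le V_r+\eta-\frac12+\delta$. If it is not, then $\ell_{r+2}\ge\ell_r'-2c\ge\lambda+1$ by Lemma \ref{lem:select}(a). In that case $S_r'\le S_{r+1}+\eta\le S_{r+2}+\eta-1$, so $V_r'\le V_{r+2}+\eta-1+5\delta$. Both conclusions contradict \eqref{eq:bad}.

Hence $r$ is not selected, and $S_r'\le S_r+\eta$. If $\ell_{r+1}>\lambda$, then $V_r'\le V_{r+1}+\eta-a+3\delta$. If $\ell_r<\lambda$, then $S_r=S_{r-1}$ and $V_r'\le V_{r-1}+\eta-\delta$. Again both contradict \eqref{eq:bad}. Therefore $\ell_r\ge\lambda+a$ and $\ell_{r+1}\le\lambda-a$, and $r$ is a descent. By Lemma \ref{lem:select}(b), $r-1$ is a selected descent. Thus $b_r=1$ and
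\[
V'=V_r'\le V_r+\eta+\delta(b_r'-1).
\]
This shows that $V'\le V+\eta$. Together with \eqref{eq:bad}, it also shows that $b_r'=1$, so that $r$ is stalled, and that $V_r>V-\delta$.

For $r<j\le N$, the inequality $V_j<V_r+\delta$ gives
\[
\ell_j-\lambda\le S_j-S_r\le2\delta(j-r)+2\delta,
\]
that is, $u_j\le\lambda-2\delta r+2\delta$. We also have $0\le\lambda-2\delta r<u_r$. It follows that
\[
w_{r+1}-2\delta\le\lambda-2\delta r\le w_r .
\]
So the bad levels are covered by intervals of lengths $\Delta_r+2\delta$, one for each stalled $r$. This completes the proof.
\end{proof}

The term $Z$ lost in Lemma \ref{lem:P} is recovered from $R$.

\begin{lemma}\label{lem:R}
$R'-R\ge Z-\frac12Y-36D-O(N)$.
\end{lemma}

The proof is given in Appendix \ref{app:R}.

\subsection{Complexity}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $\gamma\ge2/\sqrt3$ there is a constant $C_\gamma$ such that Algorithm \ref{algo}, run with $K\ge\lfloor n/2\rfloor$ in every iteration, satisfies
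\[
T(X)\le C_\gamma\,(n^2+n\log X)
\]
for all $n\ge2$, all inputs and all $X\ge1$. In particular, the following hold.
\begin{enumerate}
\item[(a)] On input $\bm H_\alpha$ with $\varepsilon=0$, and for any $M\ge1$, within $C_\gamma(n^2+n\log M)$ iterations the algorithm returns a relation for $\bm\alpha$ or certifies that none has norm at most $M$.
\item[(b)] If $0<\varepsilon\le h_0$, it halts within $C_\gamma(n^2+n\log(h_0/\varepsilon))$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi=E+P-\delta R$. In every state, $0\le\Phi\le2E\le NY_+^2$. When $Y\ge0$, inequality \eqref{eq:E} and Lemmas \ref{lem:P} and \ref{lem:R} give
\[
\Phi'-\Phi\le-D-\delta(Y-Z)-\delta\bigl(Z-\tfrac12Y-36D\bigr)+O(N).
\]
Since $36\delta<1$, there is a constant $C_1\ge1$, depending only on $\gamma$, such that
\[
\Phi'-\Phi\le-\frac Y{80}+C_1N .
\]

Put $W=160C_1N$. Start from any state of the run, and choose the scale so that $Y=2W$. Then $\Phi\le4NW^2$, and every iteration that begins with $Y\ge W$ lowers $\Phi$ by at least $W/160$. So within $640NW$ iterations the algorithm halts or reaches a state with $Y<W$. In the latter case $h_{\max}$ has fallen by a factor greater than $e^W$.

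Repeating this argument $\lfloor(\log X)/W\rfloor+1$ times gives $T(X)\le640N(W+\log X)$. Parts (a) and (b) follow from Lemma \ref{lem:T}.
\end{proof}

\subsection{Some Remarks}

The algorithm in \cite{BB} differs from Algorithm \ref{algo} in three details, apart from the rule for ties. It omits the initial size reduction. Its first iteration then only permutes the rows of $\bm H_\alpha$, which have norm at most $1$, before rotating and size-reducing. So it reaches a valid input with $h_0\le1$, and our bounds grow by one iteration. It also stops as soon as any entry of $\bm\alpha\bm B$ vanishes, which happens no later than $h_{n,n-1}=0$. Lastly, it performs an iteration with $K=1$ when it detects a repetition. Theorem \ref{thm:term} allows this, but shows that the safeguard is not needed for termination under our assumptions. The cycles reported in \cite{BB} must therefore come from rounding or from ties resolved differently.

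For empirical data, take $h_0\le1$ and $\varepsilon<1$. Theorem \ref{thm:main}(b) then gives $O(n^2+n\log(1/\varepsilon))$ iterations. The bound of \cite[Theorem 3.2]{FCW19} for one pair at a time is $O(n^3+n^2\log(1/\varepsilon))$ and requires $\gamma>2/\sqrt3$.

Our proofs use size reduction only through $\abs{h_{i+1,i}}\le\abs{h_{i,i}}/2$. If only these entries are reduced, an iteration costs $O(n^2)$ arithmetic operations, and Theorem \ref{thm:main}(a) gives $O(n^4+n^3\log M)$ operations in total.

We make no claim about the norm of the returned relation when $\bm\alpha$ has several independent relations. If the relations form a lattice of rank one, the output generates this lattice, because it is a column of a unimodular matrix.

\subsection{An Example}

The hypotheses on $\gamma$ and on ties cannot be dropped from either theorem.

\begin{example}\label{ex}
Let $\bm\alpha=(1,1,\sqrt{1/3},\sqrt{2/3})$, which has the relation $(1,-1,0,0)$. In $\bm H_\alpha$ we have
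\begin{equation}\label{eq:hex}
\abs{h_{1,1}}=\sqrt{2/3},\qquad \abs{h_{2,1}}=\tfrac12\abs{h_{1,1}},\qquad \abs{h_{2,2}}=\tfrac{\sqrt3}2\abs{h_{1,1}},
\end{equation}
and $h_{4,3}/h_{3,3}=-1/\sqrt2$. The first two rows are shortest vectors of a hexagonal lattice. Exchanging, rotating and size-reducing them preserves \eqref{eq:hex}.

Run Algorithm \ref{algo} with $\varepsilon=0$ and any caps. Take either $0<\gamma<2/\sqrt3$, or $\gamma=2/\sqrt3$ with ties broken toward the smaller index. Then $1$ precedes $2$ in every list, so $1$ is always selected and $2$ never is. The ratio $h_{4,3}/h_{3,3}$ is only inverted and shifted by integers, so it remains irrational. Hence the algorithm never halts, and $h_{\max}$ never falls below $\sqrt{2/3}$.
\end{example}

\section{Discussion and Conclusion}

We have shown that, in exact arithmetic and with a fixed rule for ties, the multipair algorithm finds a relation whenever one exists, for every cap and every $\gamma\ge2/\sqrt3$. Without a cap and for fixed $\gamma$, it needs $O(n^2+n\log M)$ iterations. This is consistent with the speedup of order $n$ seen in experiments, although we compare upper bounds only and prove no lower bound.

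The main remaining question is whether a polynomial bound holds under a cap such as $0.4n$. Our proof of Theorem \ref{thm:main} needs the absence of a cap only in Lemma \ref{lem:select}(b): with a cap, a large descent can be ignored while the selected pairs exchange nearly equal values. The case $K=1$ and $\gamma=2/\sqrt3$ of this question concerns standard PSLQ as it is run in \cite{BB}. We have also not studied rounding errors. Example \ref{ex} suggests that a floating-point analysis should take $\gamma$ slightly larger than $2/\sqrt3$.

\begin{thebibliography}{99}

\bibitem{AB} K. Acres and D. Broadhurst, \emph{Empirical determinations of Feynman integrals using integer relation algorithms}, 2021, arXiv:2103.06345.

\bibitem{Akhavi} A. Akhavi, \emph{The optimal LLL algorithm is still polynomial in fixed dimension}, Theoret. Comput. Sci. \textbf{297} (2003), 3--23.

\bibitem{BBKL} D. H. Bailey, J. M. Borwein, J. S. Kimberley and W. Ladd, \emph{Computer discovery and analysis of large Poisson polynomials}, Exp. Math. \textbf{26} (2017), 349--363.

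\bibitem{BB} D. H. Bailey and D. J. Broadhurst, \emph{Parallel integer relation detection: techniques and applications}, Math. Comp. \textbf{70} (2001), 1719--1736, arXiv:math/9905048.

\bibitem{BA} J. Blanco-Romero and F. Almenares Mendoza, \emph{Variational and majorization principles in lattice reduction}, 2026, arXiv:2604.27801.

\bibitem{Bright} C. Bright, \emph{Optimal LLL requires exponential time}, arXiv:2612.40935.

\bibitem{FCW14} Y. Feng, J. Chen and W. Wu, \emph{Two variants of HJLS-PSLQ with applications}, Proc. SNC 2014, ACM, 2014, 88--96.

\bibitem{FCW19} Y. Feng, J. Chen and W. Wu, \emph{The PSLQ algorithm for empirical data}, Math. Comp. \textbf{88} (2019), 1479--1501, arXiv:1707.05037.

\bibitem{FBA} H. R. P. Ferguson, D. H. Bailey and S. Arno, \emph{Analysis of PSLQ, an integer relation finding algorithm}, Math. Comp. \textbf{68} (1999), 351--369.

\bibitem{HJLS} J. H{\aa}stad, B. Just, J. C. Lagarias and C. P. Schnorr, \emph{Polynomial time algorithms for finding integer relations among real numbers}, SIAM J. Comput. \textbf{18} (1989), 859--881.

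\bibitem{HT} C. Heckler and L. Thiele, \emph{Complexity analysis of a parallel lattice basis reduction algorithm}, SIAM J. Comput. \textbf{27} (1998), 1295--1302.

\bibitem{Hung} Y.-L. Hung, \emph{Exponentially many swaps in LLL at $\delta=1$}, Cryptology ePrint Archive, Paper 2026/3400.

\bibitem{Lenstra} H. W. Lenstra, Jr., \emph{Flags and lattice basis reduction}, European Congress of Mathematics, Birkh\"auser, 2001, 37--51.

\bibitem{Neumaier} A. Neumaier, \emph{Bounding basis reduction properties}, Des. Codes Cryptogr. \textbf{84} (2017), 237--259.

\bibitem{Villard} G. Villard, \emph{Parallel lattice basis reduction}, Proc. ISSAC 1992, ACM, 1992, 269--277.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:R}}\label{app:R}

Put $\sigma=c_0+2\delta$, and note that $\sigma+2\delta<1/4$. For a selected $i<N$, equation \eqref{eq:fg} becomes
\begin{equation}\label{eq:u}
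u_i'=u_i-f_i=u_{i+1}+g_i+2\delta,\qquad u_{i+1}'=u_{i+1}+f_i=u_i-g_i-2\delta .
\end{equation}
By Lemma \ref{lem:swap}(a), the larger of the two values in a pair rises by at most $\sigma$. An exchange at $N$ lowers $u_N$. Therefore
\begin{equation}\label{eq:w}
w_{r+1}'\le w_{r+1}+\sigma\qquad\text{if $r\le N$ is not selected}.
\end{equation}

Call an open interval \emph{free} if it lies in $[0,w_1']$ and contains no $w_j'$. A free interval lies in a single interval $(w_{j+1}',w_j')$. So $R'$ is at least the sum of the squared lengths of any family of disjoint free intervals.

Call $r$ \emph{large} if $\Delta_r\ge c+1$. The other indices contribute $O(N)$ to $R$ and to $Z$. A large $r$ satisfies $w_r=u_r$ and
\begin{equation}\label{eq:large}
\ell_r\ge\Delta_r,\qquad \ell_r-\ell_{r+1}\ge\Delta_r-2\delta>\max\bigl(c,\tfrac23\Delta_r\bigr).
\end{equation}
In particular, $r$ is a descent. We attach to it a free interval $G_r$. For a selected descent $i$, write $t_i=\min(f_i,g_i)\ge0$.

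\medskip
\noindent\emph{Case 1: $r$ is selected.} Let
\[
G_r=(w_{r+1}+\sigma+t_r,\ w_r-2\delta-t_r),
\]
which may be empty. If $r=N$, then $t_r=f_r$ and $G_r\subseteq(0,w_N')$, so $G_r$ is free. Let $r<N$. By \eqref{eq:u}, one of $u_r'$ and $u_{r+1}'$ is at least $u_r-t_r-2\delta$, and the other is at most $u_{r+1}+t_r+2\delta$. So neither lies in $G_r$, and $w_j'$ lies above $G_r$ for $j\le r$. By \eqref{eq:w} for $r+1$, the numbers $w_j'$ with $j\ge r+2$ lie below $G_r$. Finally, $w_{r+1}'=\max(u_{r+1}',w_{r+2}')$ is not in $G_r$. Hence $G_r$ is free.

Its length satisfies
\[
\abs{G_r}^2=(\Delta_r-\sigma-2\delta-2t_r)_+^2\ge\Delta_r^2-\tfrac12\Delta_r-2\Delta_r\min(2t_r,\Delta_r).
\]
To bound the last term, integrate \eqref{eq:phi} over $\lambda=\ell_r-y$ with $0\le y\le\Delta_r/3$. By \eqref{eq:large}, these levels satisfy $\lambda\ge0$ and $\lambda-\ell_{r+1}\ge y$. Thus
\[
D_r\ge\int_0^{\Delta_r/3}\min(t_r,y)\,dy\ge\frac{\Delta_r}{18}\min(3t_r,\Delta_r),
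\]
and therefore
\begin{equation}\label{eq:G1}
\abs{G_r}^2\ge\Delta_r^2-\tfrac12\Delta_r-36D_r .
\end{equation}

\medskip
\noindent\emph{Case 2: $r$ is not selected.} By Lemma \ref{lem:select}(b), $r-1$ is a selected descent. Let
\[
G_r=(w_{r+1}+\sigma,\ w_r+t_{r-1}).
\]
Since $w_r'\ge u_r'=w_r+f_{r-1}$, inequality \eqref{eq:w} shows that $G_r\subseteq(w_{r+1}',w_r')$. So $G_r$ is free, and
\begin{equation}\label{eq:G2}
\abs{G_r}^2=(\Delta_r-\sigma+t_{r-1})^2\ge\Delta_r^2-\tfrac12\Delta_r+2t_{r-1}\Delta_r .
\end{equation}
Every large stalled index falls under this case, and then $2t_{r-1}>1$ by Lemma \ref{lem:swap}(c).

\medskip
It remains to check that the $G_r$ are disjoint. Each $G_r$ lies in $(w_{r+1},w_r)$, except that in Case 2 it also covers $[w_r,w_r+t_{r-1})$. This extra piece lies in $[w_r,w_{r-1})$, because
\[
w_r+t_{r-1}\le u_r+(\ell_{r-1}-\ell_r)\le u_{r-1}\le w_{r-1}.
\]
If $r-1$ is large, it falls under Case 1, and $G_{r-1}$ begins at $w_r+\sigma+t_{r-1}$. So the intervals are disjoint.

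Summing \eqref{eq:G1} and \eqref{eq:G2} over the large indices, and using $\sum_r\Delta_r\le Y$, we obtain
\[
R'\ge\sum_{r\text{ large}}\abs{G_r}^2\ge R+Z-\tfrac12Y-36D-O(N),
\]
which is the assertion of Lemma \ref{lem:R}.

\end{document}
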